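\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\rad}{\mathfrak{r}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Sample Complexity of Robust Structured Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex Lipschitz risk can be minimized over the convex hull of $N$ atoms from $O(\log N)$ samples. We show that this benefit of structure is lost when an adversary inspects the $n$ samples and replaces an $\eps$ fraction of them. Up to universal constants, the minimax excess risk over $N$ atoms is
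\[
\min\Big\{1,\ \sqrt{\log N/n}+\eps+\sqrt{\eps\log\big(1+\sqrt{\eps N/n}\big)}\Big\}.
\]
For every fixed $\eps>0$, any estimator therefore needs $\Omega(N)$ samples to reach a fixed absolute accuracy, while $O(\log N)$ samples suffice against an oblivious adversary when $\eps$ is small. No choice of atomic norm restores the oblivious sample size: in every norm on $\R^d$, excess risk $O(\eps)$ requires $\Omega(d/\eps)$ samples, and this term is tight. Curvature does restore it. We determine the rate for $\beta$-smooth losses up to logarithms, and show that the conditional gradient method reaches the oblivious rate once $n$ is about $\beta\log N/\eps$.
\end{abstract}

\section{Introduction}

This paper concerns the structured estimation problem
\begin{equation}\label{eq:problem}
\min_\theta\ F(\theta)=\E_{f\sim P}\,f(\theta)\qquad\textbf{s.t.}\quad\theta\in\M=\mathrm{conv}(\A),
\end{equation}
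where $\A\subset\R^d$ is a set of $N$ atoms and each sample $f$ is a convex loss with slope at most one along every atom. With bounded features, $\ell_1$-constrained logistic regression and structural SVMs are of this form. From $n$ clean samples one obtains excess risk $O(\sqrt{\log N/n})$, whatever the ambient dimension.

Zhuo, Liu and Caramanis \cite{ZLC} set out to keep the logarithmic dependence on $N$ when an adversary replaces an $\eps$ fraction of the samples. They robustify the Conditional Gradient (CG) method by estimating the slope along each atom separately, and analyze it when $F$ is smooth and strongly convex. The underlying statistical question remained: how many corrupted samples does Problem \eqref{eq:problem} need?

The natural guess for the excess risk is $\sqrt{\log N/n}+\eps$. It is correct for linear losses. It is also correct for all convex losses if the corruption is fixed before the data are drawn. We show that it is wrong when the adversary sees the data, and we find the correct rate.

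\paragraph{Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{The exact rate over $N$ atoms} (Theorem \ref{thm:atoms}). The guess misses the term $\sqrt{\eps\log(1+\sqrt{\eps N/n})}$. Our upper and lower bounds agree up to universal constants for all $n$, $N$ and $\eps$. In particular, adaptive corruption raises the sample complexity exponentially.
\item \textbf{Every atomic norm} (Theorem \ref{thm:norms}). On the unit ball of any norm on $\R^d$, excess risk $O(\eps)$ costs $\Theta(d/\eps)$ samples in addition to those needed for linear losses. For each individual norm with $N$ atoms we determine the whole rate within a factor $O(\sqrt{\log N})$.
\item \textbf{The role of curvature} (Theorem \ref{thm:smooth}). For $\beta$-smooth losses the extra term is, up to logarithms, the smaller of the previous one and $(\eps^2\beta/n)^{1/3}$. The plain CG method reaches the oblivious rate from about $\beta\log N/\eps$ samples, without enumerating the atoms.
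\end{itemize}
The lower bounds hold for all estimators, regardless of running time. Among the upper bounds, we claim computational efficiency only for the CG method.

\paragraph{Related work}
Robust gradient methods for general losses go back to \cite{PSBR,Sever}. Gao, Lowy, Zhou and Wright \cite{GLZW} obtain the rate $\sqrt\eps+\sqrt{d/n}$, up to logarithms, for gradients of bounded covariance in Euclidean geometry. There the dimension is unavoidable even without corruption. For sparse means and sparse regression, sample sizes logarithmic in $d$ are known \cite{BDLS,LLC,DKLP}. Our results show that this does not extend to general convex losses.

Empirical risk minimization can overfit convex Lipschitz losses unless $n\gtrsim d$ \cite{SSSS,Feldman,BurlaLivni}. These results concern particular learning rules, and regularization evades them. Our hard instance uses the random penalty of \cite{SSSS,Feldman}, and adds a corruption that forces every learner to overfit. Blanc and Valiant \cite{BV} prove that adaptive and oblivious adversaries are equivalent up to a polynomial in the sample size and in the bit length of a sample. Separations are known for mean testing \cite{CHLLN} and for a class of distributions on an infinite domain \cite{LBK}. Our separation is consistent with \cite{BV}, because the bit length of our samples grows with $n$.

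Our upper bounds borrow several tools. The nonnegative excess loss of Section \ref{sec:transfer} follows Carmon, Livni and Yehudayoff \cite{CLY}. Noisy localization \cite{FKT}, the exchange of distance for divergence along nonexpansive iterations \cite{FMTT}, and regularized Gibbs measures \cite{GLLST} come from differential privacy. We also use a PAC-Bayes inequality \cite{Catoni} and Maurey's sampling argument \cite{Pisier}.

\section{Preliminary}

\subsection{Notation}
The set $\M\subset\R^d$ is compact, convex and contained in the unit ball of a norm $\|\cdot\|$, whose dual norm is $\|\cdot\|_*$. A \emph{loss} is a convex $1$-Lipschitz function $f:\R^d\to\R$. Additive constants play no role. A loss is \emph{$\beta$-smooth} if $f(\theta+h)\le f(\theta)+\ip{\nabla f(\theta)}{h}+\frac\beta2\|h\|^2$ for all $\theta,h$. We write $\theta^*$ for a minimizer of $F$ on $\M$, and $F^*=F(\theta^*)$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ refer to universal constants. Routine measurability checks are omitted.

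The simplex $\Delta_N\subset\R^N$ carries the $\ell_1$ norm. If $\M$ is the hull of $N$ atoms $a_i$ with $\|a_i\|\le1$, the substitution $\theta=\sum_iw_ia_i$ preserves convexity, the Lipschitz bound and smoothness. Upper bounds for $\Delta_N$ therefore apply to every such $\M$.

With independent uniform signs $s_i$, the Rademacher complexity of linear losses is
\[
\rad_n=\sup_{\|g_i\|_*\le1}\E\sup_{\theta\in\M}\frac1n\sum_{i=1}^ns_i\ip{g_i}{\theta}.
\]
For $\Delta_N$ and the $\ell_1$ ball, $\rad_n\asymp\min\{1,\sqrt{\log N/n}\}$. For any unit ball, $\rad_n\gtrsim n^{-1/2}$.

We write $\Theta$ for any number such that some continuous $\psi:\M\to[0,\Theta]$ is $1$-strongly convex for $\|\cdot\|$. Then $\rad_n\le\sqrt{2\Theta/n}$ \cite{KST}. For $N$ atoms one may take $\Theta=\log N$, by Pinsker's inequality, with $\psi(\theta)=\log N+\min\{\sum_iw_i\log w_i:w\in\Delta_N,\ \sum_iw_ia_i=\theta\}$. For the nuclear norm on $k\times k$ matrices one may take $\Theta\lesssim\log k$ \cite{KST}.

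\subsection{Conditional Gradient Method}
To minimize $G$ over $\M$, the CG method picks $a_t\in\argmin_{a\in\A}\ip{\nabla G(\theta_t)}{a}$ and sets $\theta_{t+1}=\theta_t+\frac2{t+2}(a_t-\theta_t)$. If $G$ is convex and $\beta$-smooth, then for $T\ge1$ \cite{Jaggi}
\begin{equation}\label{eq:cg}
G(\theta_T)-\min_\M G\le 8\beta/(T+2).
\end{equation}

\subsection{Corruption Model}
\begin{definition}[$\eps$-corrupted samples]
Let $0<\eps\le1/2$. Losses $f_1,\dots,f_n$ are drawn independently from $P$. An adversary who knows $P$ and sees the losses replaces at most $\eps n$ of them by other losses. The \emph{minimax excess risk} is
\[
\Risk=\inf_{\hat\theta}\ \sup_{P,\ \text{adversary}}\ \E F(\hat\theta)-F^*,
\]
where $\hat\theta\in\M$ is a randomized function of the corrupted sample. We write $\Risk_\beta$ when all losses are $\beta$-smooth.
\end{definition}

Requiring the replacements to be losses costs nothing, since an estimator can overwrite any other entry by zero.

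An \emph{oblivious} adversary instead supplies independent samples from a distribution within total variation distance $\eps$ of $P$. This changes $F$ by a $2\eps$-Lipschitz function. Regularized risk minimization then has excess risk $O(\sqrt{\Theta/n}+\eps)$, by Lemma \ref{lem:stable}(b) below.

Our estimators cut the sample into fixed batches. For a batch of size $m$, the symbol $P_m$ denotes the average over its clean losses. We write $\hat F$ and $\tilde F$ for its clean and corrupted average loss. The difference $\tilde F-\hat F$ is $\eta$-Lipschitz, where $\eta=2\eps n/m$.

\section{Algorithm Design}

Regularization limits how far the adversary can move an estimate. That alone is not enough, because a short move can point in a direction where the sample is unrepresentative. Our estimators also limit how much \emph{information} the move carries. They then use a validation batch to choose among all outputs that a clean run could have produced.

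\subsection{Validated Localization on the Simplex}
For $1\le q\le N$ define the truncated entropy
\[
\psi^{(q)}(w)=\sum_{i=1}^N\phi(w_i),\qquad
\phi(t)=\begin{cases}t\log(qt)-t,&t\le1/q,\\-1/q,&t>1/q.\end{cases}
\]
It is convex and symmetric, so it is smallest at the uniform vector. Its values on $\Delta_N$ thus lie in $[-1-\log(N/q),0]$. Since $\phi$ is continuously differentiable on $(0,\infty)$ and $\phi''(t)+q\ge1/t$, Pinsker's inequality shows that $\psi^{(q)}+\frac q2\|\cdot\|_2^2$ is $1$-strongly convex for $\ell_1$ on $\Delta_N$.

The quadratic term controls the coordinates larger than $1/q$, and the entropy controls the others. Algorithm \ref{alg:loc} raises $q$ in phases, which reduces the range of the entropy from $\log N$ to the logarithm in our rate.

\begin{algorithm}[H]
\caption{Validated Localization}\label{alg:loc}
\begin{algorithmic}[1]
\STATE \textbf{Input}: parameters $(m_j,q_j,\psi_j,\lambda_j,\sigma_j)_{j=0}^J$, specified in Appendix \ref{app:atoms}.
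\STATE Form batches of sizes $m_0,\dots,m_J$ and keep the remaining samples for validation.
\STATE Put $\delta_j=2\eps n/(m_j\lambda_j)$ and $\tilde T_j(y)=\argmin_{w\in\Delta_N}\tilde F_j(w)+\lambda_j\big(\psi_j(w)+\frac{q_j}2\|w-y\|_2^2\big)$.
\STATE A \emph{policy} generates $w_0,\dots,w_J\in\Delta_N$ as follows. Let $y_0=0$ and $y_j=w_{j-1}+\sigma_jz_j$, with independent $z_j\sim\mathcal N(0,I_N)$. The point $w_j$ is a function of $y_0,\dots,y_j$ such that
\[
\max\big\{\|w_j-\tilde T_j(y_j)\|_1,\ \sqrt{q_j}\,\|w_j-\tilde T_j(y_j)\|_2\big\}\le\delta_j .
\]
\STATE Choose a policy that minimizes $\E_z\tilde F_{\rm val}(w_J)$ to within $1/n$. Run it and return $w_J$.
\end{algorithmic}
\end{algorithm}

\subsection{Validated Gibbs Mean in a General Norm}
A general norm has no preferred Euclidean structure, so Algorithm \ref{alg:gibbs} takes its randomness from a Gibbs measure.

\begin{algorithm}[H]
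\caption{Validated Gibbs Mean}\label{alg:gibbs}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\psi$ as in Section 2.1 and $\lambda,\gamma>0$.
\STATE Use $\lfloor n/2\rfloor$ samples for training and the rest for validation. Put $\eta=2\eps n/\lfloor n/2\rfloor$ and $k=\gamma\eta^2/\lambda$.
\STATE Let $\tilde\rho$ have density proportional to $\exp(-\gamma(\tilde F_{\rm tr}+\lambda\psi))$ on $\M$, and let $\nu_s\propto e^{-s\tilde F_{\rm val}}\tilde\rho$.
\STATE Take the largest $s\in[0,nk]$ with $\KL(\nu_s\|\tilde\rho)\le k$. Return the mean of $\nu_s$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first state the two lemmas behind the upper bounds, then the minimax rates, and finally their consequences for sample size. The proofs are in the appendices.

\subsection{From the Corrupted Sample to the Population}\label{sec:transfer}

\begin{lemma}[Stability]\label{lem:stable}
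Let $R$ be a fixed continuous function that is $1$-strongly convex on $\M$. For a batch of size $m$, let $\theta$ and $\tilde\theta$ minimize $\hat F+\lambda R$ and $\tilde F+\lambda R$ over $\M$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\theta-\tilde\theta\|\le\eta/\lambda$. The same bound holds in any other norm for which $R$ is also $1$-strongly convex.
\item For fixed $\theta'\in\M$, $\ \E F(\theta)\le F(\theta')+\lambda\E[R(\theta')-R(\theta)]+2/(\lambda m)$.
\end{enumerate}
\end{lemma}

Subdifferentials commute with expectation \cite{Bertsekas}. Hence there are $g_f\in\partial f(\theta^*)$ whose mean $\bar g$ satisfies $\ip{\bar g}{\theta-\theta^*}\ge0$ on $\M$. Define
\[
H(\theta)=H(\theta,f)=f(\theta)-f(\theta^*)-\ip{g_f-\bar g}{\theta-\theta^*}.
\]
This function is convex and $3$-Lipschitz, takes values in $[0,6]$ on $\M$, and has mean $PH(\theta)=F(\theta)-F^*$. For a batch of size $m\ge n/2$ put $\zeta=2\eta+\sup_{\theta,\theta'\in\M}\ip{P_mg_f-\bar g}{\theta-\theta'}$. Then, for all $\theta,\theta'\in\M$,
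\begin{equation}\label{eq:compare}
P_mH(\theta)-P_mH(\theta')\le\tilde F(\theta)-\tilde F(\theta')+\zeta,\qquad \E\zeta\lesssim\rad_n+\eps .
\end{equation}
The bound on $\E\zeta$ follows from symmetrization and $m\rad_m\le n\rad_n$.

Fix such a batch. We say that a random point \emph{has cost at most $k$} if its conditional law $\nu$, given all clean and corrupted data, always satisfies $\KL(\nu\|\rho)\le k$. Here $\rho$ is a law that may depend only on the clean losses outside the batch.

\begin{lemma}[Transfer]\label{lem:transfer}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $u$ has cost at most $k$ and $X(\theta,f)\in[0,1]$ is a fixed function, then $\E PX(u)\le2\E P_mX(u)+2k/m$.
\item Let $v\in\M$ be random. Suppose that for each $t\in(0,6]$ there is a point $u_t\in\M$ of cost at most $k(t)$ with $\|u_t-v\|\le t/9$. Then
\[
\E PH(v)\le6\,\E P_mH(v)+\frac2m\int_0^6k(t)\,dt .
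\]
\end{enumerate}
\end{lemma}

By part (b), $k$ nats of adversarial information that move the estimate by at most $r$ add only $O(rk/n)$ to the risk.

\subsection{Minimax Rates}

\begin{theorem}[$N$ atoms]\label{thm:atoms}
Let $N\ge2$ and let $\M$ be the simplex or the $\ell_1$ unit ball in $\R^N$. For all $n\ge1$ and $0<\eps\le1/2$,
\[
\Risk\asymp\min\left\{1,\ \sqrt{\frac{\log N}n}+\eps+\sqrt{\eps\log\Big(1+\sqrt{\frac{\eps N}n}\Big)}\right\}.
\]
The upper bound holds for the hull of any $N$ atoms of norm at most one.
\end{theorem}

\begin{theorem}[Every norm]\label{thm:norms}
Let $\M$ be the unit ball of any norm on $\R^d$, and put $\varphi=\min\{\sqrt\eps,(\eps^3d/n)^{1/4}\}$. Then
\[
\rad_n+\eps+\varphi\ \lesssim\ \Risk\ \lesssim\ \eps+\min\Big\{\rad_n+\frac dn,\ \sqrt\Theta\Big(\frac1{\sqrt n}+\varphi\Big)\Big\}.
\]
\end{theorem}

\begin{theorem}[Smooth losses]\label{thm:smooth}
Let $\M$ be as in Theorem \ref{thm:atoms}, $n\ge2$ and $\beta\ge1$. Put
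\[
\varphi_\beta=\min\big\{\sqrt\eps,\ (\eps^3N/n)^{1/4},\ (\eps^2\beta/n)^{1/3}\big\}.
\]
\textbf{A.} The minimax excess risk satisfies
\[
\rad_n+\eps+\varphi_\beta\ \lesssim\ \Risk_\beta\ \lesssim\ \rad_n+\eps+(\log N\log n)^{2/3}\varphi_\beta .
\]
\textbf{B.} On the hull of any $N$ atoms of norm at most one, $T$ steps of the CG method applied to the corrupted average loss give
\[
\E F(\theta_T)-F^*\lesssim\sqrt{\frac{\log N}n}+\eps+\frac{\beta\log N\log^2n}n+\frac\beta T .
\]
\end{theorem}

All three lower bounds come from one attack (Appendix \ref{app:lower}). Each clean loss rewards one of $L$ hidden directions and penalizes a random half of exponentially many others. The adversary finds a penalized direction that the sample happens to miss, and makes it look like one more rewarded direction. The $L+1$ candidates are then indistinguishable. Following any of them gains nothing on average, so the whole reward is lost.

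\subsection{Sample Complexity Consequences}

\begin{corollary}\label{cor:samples}\leavevmode
\begin{enumerate}[label=\textbf{\Alph*.},leftmargin=*]
\item On the simplex, $\Risk\ge c$ whenever $n\le\eps e^{-2/\eps}N$. Against an oblivious adversary, $n\ge\log N/\eps^2$ gives excess risk $O(\eps)$.
\item Consider the unit ball of any norm on $\R^d$. If $n\ge d/\eps$ and $\rad_n\le\eps$, then $\Risk\le C\eps$. Conversely, if $\Risk\le A\eps$ with $A\ge1$ and $\eps\le c/A^2$, then $\rad_n\le CA\eps$ and $n\ge cd/(A^4\eps)$.
\end{enumerate}
\end{corollary}

Part A is Theorem \ref{thm:atoms} with $\log(1+\sqrt{\eps N/n})\ge1/\eps$. Part B is Theorem \ref{thm:norms}, where the condition on $\eps$ rules out $\varphi=\sqrt\eps$.

For example, excess risk $O(\eps)$ on the $\ell_1$ ball takes of order $d/\eps+\log d/\eps^2$ samples. On the nuclear norm ball of $k\times k$ matrices it takes of order $k^2/\eps+\log k/\eps^2$. In both cases the first term is absent for an oblivious adversary. For smooth losses on the $\ell_1$ ball, Theorem \ref{thm:smooth} replaces $d/\eps$ by $\min\{d,\beta\}/\eps$, up to logarithms. Thus a logarithmic sample size, as sought in \cite{ZLC}, needs an assumption beyond convexity and bounded slopes, and bounded curvature is enough.

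\appendix

\section{Appendix: Lower Bounds}\label{app:lower}

Throughout this appendix $P$ is chosen at random. The resulting average risk is a lower bound on the minimax risk.

\subsection{The linear terms}
The following two standard arguments use linear losses, so they bound $\Risk_\beta$ as well as $\Risk$.

\emph{The term $\eps$.} Choose $g$ with $\|g\|_*\le1$ such that $\ip g\cdot$ has range $[-1,1]$ on $\M$. Let $s$ be a hidden uniform sign. Let the loss be $s\ip g\cdot$ with probability $\eps/2$ and zero otherwise. By Markov's inequality, with probability at least $1/2$ the adversary can erase every nonzero loss. This event is independent of $s$. The excess risk is therefore at least $\eps/4$.

\emph{The term $\rad_n$.} Take $g_1,\dots,g_n$ attaining $\rad_n$. Repeat each eight times, attach $8n$ independent hidden signs, and let $P$ be uniform on the resulting linear losses. A sum of eight signs has mean absolute value at least $2$. Jensen's inequality thus gives $\E F^*\le-\rad_n/4$. Even if the estimator is told which indices were drawn, it learns at most $n$ signs, and the other signs contribute zero in expectation. Hence $\E F(\hat\theta)\ge-\rad_n/8$, and the excess risk is at least $\rad_n/8$.

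\subsection{The attack}

\begin{definition}
An \emph{$(L,\delta,s)$-design} consists of independent identically distributed $\xi_1,\xi_2,\dots$ with $\|\xi_i\|_*\le1$, and a vector $y=y(\xi_1,\dots,\xi_L)$, such that for all $i\le L$ and $M\ge1$
\[
\E\,\mathrm{dist}(y,\M)\le s,\qquad \E|\ip{\xi_i}y-\delta|\le s,\qquad
\E\max_{L<j\le L+M}\ip{\xi_j}y_+\le s\sqrt{2\log(M+1)} .
\]
\end{definition}

\begin{proposition}\label{prop:attack}
Let $1/n\le\eps\le p\le1$ and $L=\lceil100p/\eps\rceil$. If there is an $(L,\delta,s)$-design with $s\sqrt{pn}\le\delta/200$, then $\Risk\ge p\delta/15$. The same bound holds for $\Risk_\beta$ when $\beta\ge2500pn/\delta$.
\end{proposition}

\begin{proof}
\emph{The distribution.} Put $K=L+\lfloor100pn\rfloor+1$, so that $K\le202pn$. Draw independent copies $\xi_v$ of $\xi_1$ for all $v\in\mathbb F_2^K$ and reveal them to the estimator. For $u,a\in\mathbb F_2^K$ define the loss
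\[
f_{u,a}(\theta)=\frac23\max_{v:\,a\cdot v=1}\ip{\xi_v}\theta_+-\frac13\min\{\delta,\ip{\xi_u}\theta\},
\]
where an empty maximum is zero. Independently, let $U$ be a uniformly random set of $L$ linearly independent vectors of $\mathbb F_2^K$.

Under $P$, a sample is the zero loss with probability $1-p$. Otherwise it is \emph{active} and equals $f_{u,a}$, where the label $u$ is uniform on $U$ and $a$ is independent and uniform on $U^\perp$. We let the estimator see the pairs $(u,a)$ that describe its input.

\emph{The optimum.} Form $y$ from $(\xi_u)_{u\in U}$. Only vectors $v\notin U$ appear in the penalties, and $F$ is $p$-Lipschitz. Therefore
\begin{equation}\label{eq:opt}
\E F^*\le\E F(y)+ps\le\frac p3\Big(-\delta+4s+2s\sqrt{2K\log2}\Big)\le\frac p3\big(-\delta+7s\sqrt K\big)\le-\frac{p\delta}6 .
\end{equation}

\emph{The corruption.} Mark each active sample independently with probability $1/(L+1)$. Let $E_1$ be the event that at most $100pn$ samples are active. Let $E_2$ be the event that at most $\eps n$ are marked. Each has probability at least $0.99$, by Markov's inequality.

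Let $V\subset\mathbb F_2^K$ be the subspace orthogonal to all sampled $a$. It contains $U$, and on $E_1$ its dimension is at least $L+1$. On $E_1$, draw $v$ uniformly from $V\setminus\mathrm{span}\,U$. Define the \emph{ideal sample} by changing the label of every marked sample to $v$. The adversary presents the ideal sample on $E_1\cap E_2$, and does nothing otherwise.

\emph{Symmetry.} Condition on the set of active indices, and assume $E_1$. The size of $U^\perp$ does not depend on $U$. Given the sampled $a$, the set $U$ is therefore uniform among the linearly independent $L$-subsets of $V$. The number of choices for $v$ does not depend on $U$ either. Hence, given also $U^+=U\cup\{v\}$, the vector $v$ is uniform on $U^+$.

The labels of the ideal sample are independent and uniform on $U^+$, whichever element is $v$. The vectors $\xi$ are independent of all these choices. So $v$ remains uniform on $U^+$ given $U^+$, the vectors $\xi$ and the ideal sample.

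\emph{The risk.} Put $t_u(\theta)=\min\{\delta,\ip{\xi_u}\theta_+\}$. Since $v\notin\mathrm{span}\,U$, a fresh $a\in U^\perp$ has $a\cdot v=1$ with probability $1/2$. Thus for every $\theta$,
\[
F(\theta)\ge\frac p3D(\theta),\qquad D(\theta)=t_v(\theta)-\frac1L\sum_{u\in U}t_u(\theta)\in[-\delta,\delta].
\]
On $E_1$, let $Z$ be the value of $D$ at the estimator's output on the ideal sample. Off $E_1$, let $Z=0$. By the symmetry, both terms of $D$ have the same conditional mean, so $\E Z=0$.

On $E_1\cap E_2$ we have $F(\hat\theta)\ge pZ/3$. Elsewhere $F(\hat\theta)\ge-p\delta/3\ge p(Z-2\delta)/3$. Hence $\E F(\hat\theta)\ge-p\delta/75$. With \eqref{eq:opt}, the excess risk is at least $p\delta(\frac16-\frac1{75})$.

\emph{Smooth losses.} Each $f_{u,a}$ is a maximum of at most $2^{K+1}$ affine $1$-Lipschitz functions $l_i$. Replace it by $\beta^{-1}\log\sum_ie^{\beta l_i}$. This is a $\beta$-smooth loss lying between $f_{u,a}$ and $f_{u,a}+K/\beta$. Excess risks change by at most $pK/\beta\le p\delta/12$. Finally, $\frac16-\frac1{75}-\frac1{12}>\frac1{15}$.
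\end{proof}

\subsection{The simplex: lower bounds in Theorems \ref{thm:atoms} and \ref{thm:smooth}}
Let $0<\delta\le1$, let the $\xi_i$ be uniform on $\{\pm1\}^N$, and let $y$ have coordinates
\[
y_b=\frac1N\prod_{i=1}^L(1+\delta\xi_{i,b})\ge0 .
\]
Then $\E\sum_by_b=1$, $\E\ip{\xi_i}y=\delta$ for $i\le L$, and $\E\|y\|_2^2\le s^2:=e^{L\delta^2}/N$. The coordinates are independent, so $\sum_by_b$ and $\ip{\xi_i}y$ have variance at most $s^2$. Also $\mathrm{dist}(y,\Delta_N)\le|\sum_by_b-1|$. For $j>L$, the variable $\ip{\xi_j}y$ is conditionally $\|y\|_2$-sub-Gaussian. This gives an $(L,\delta,s)$-design for the simplex, and hence for the $\ell_1$ ball.

Put $x=\eps N/n$. First take $\delta=L^{-1/2}$ and
\[
p=c\min\big\{1,\ \sqrt x,\ (\eps\beta^2/n^2)^{1/3}\big\},
\]
omitting the last entry for nonsmooth losses. Suppose $1/n\le\eps\le p$. Then $L\le101p/\eps$, and so
\[
\frac{s^2pn}{\delta^2}\lesssim\frac{p^2}x\le c^2,\qquad \frac{pn}\delta\lesssim\frac{p^{3/2}n}{\sqrt\eps}\le c^{3/2}\beta .
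\]
For small $c$, Proposition \ref{prop:attack} gives excess risk $\gtrsim\sqrt{p\eps}$. If $\eps<1/n$ or $p<\eps$, then $\sqrt{p\eps}\le\max\{n^{-1/2},\eps\}$, and the linear terms give the same bound. This proves the lower bound of Theorem \ref{thm:smooth}, and that of Theorem \ref{thm:atoms} when $x\le C$.

Now let $x>C$. If $\eps<1/n$, the third term of Theorem \ref{thm:atoms} is dominated by the first. Otherwise take $p=1$ and $\delta^2=\min\{1,\log x/(2L)\}$. Then $s^2n\le\eps/\sqrt x\le(\delta/200)^2$ for large $C$. Proposition \ref{prop:attack} gives $\Risk\gtrsim\min\{1,\sqrt{\eps\log x}\}$. \qed

\subsection{Every norm: lower bound in Theorem \ref{thm:norms}}
Milman's quotient of subspace theorem \cite{Milman} provides a subspace $Y\subset\R^d$, an integer $k\ge d/2$ and a linear map $Q:Y\to\R^k$ such that
\[
c_0B_2^k\subset Q(\M\cap Y)\subset B_2^k ,
\]
where $c_0>0$ is universal and $B_2^k$ is the Euclidean unit ball.

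Let $\omega_i$ be independent and uniform on $\{\pm k^{-1/2}\}^k$. By the Hahn--Banach theorem, $\ip{\omega_i}{Q\,\cdot}$ extends to a functional $\xi_i$ on $\R^d$ with $\|\xi_i\|_*\le1$. Put $\bar y=L^{-1/2}\sum_{i\le L}\omega_i$, and choose $y\in Y$ with $Qy=c_0\bar y$ and $\|y\|\le\|\bar y\|_2$.

The variable $\|\bar y\|_2^2$ has mean $1$ and variance at most $2/k$. Hence $\E\,\mathrm{dist}(y,\M)\le\E(\|\bar y\|_2-1)_+\le k^{-1/2}$. For $i\le L$, the variable $\ip{\xi_i}y=c_0\ip{\omega_i}{\bar y}$ has mean $c_0L^{-1/2}$ and variance at most $1/k$. For $i>L$ it is conditionally $(\|\bar y\|_2/\sqrt k)$-sub-Gaussian. We obtain an $(L,c_0L^{-1/2},\sqrt{2/d})$-design.

Take $p=c\min\{1,\sqrt{\eps d/n}\}$. The argument of the previous subsection gives $\Risk\gtrsim\sqrt{p\eps}\asymp\varphi$. \qed

\section{Appendix: Upper Bound for $N$ Atoms}\label{app:atoms}

We prove the upper bound of Theorem \ref{thm:atoms} on $\Delta_N$. The $\ell_1$ ball is covered as a hull of $2N$ atoms. Put
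\[
x=\eps N/n,\qquad \alpha=\sqrt{\log N/n}+\eps+\sqrt{\eps\log(1+\sqrt x)},\qquad \delta=\eps/\alpha\le1 .
\]
The excess risk never exceeds $2$. We may therefore assume that $\alpha$ is below a small constant, so that $n\ge C\log N$.

\paragraph{Parameters.}
Let $\ell=\max\{1,20\log x\}$ and $\ell_j=(4/5)^j\log N$. Let $J_0$ be the first index with $\ell_{J_0}\le\ell$. Note that $\ell_{J_0}\ge1/2$. The \emph{coarse phases} $0\le j\le J_0$ use
\[
\tau_j=0.9^j+0.9^{J_0-j},\quad q_j=Ne^{-\ell_j},\quad \psi_j=\psi^{(q_j)},\quad \lambda_j=\alpha\tau_j/\ell_j,\quad \sigma_j=1/q_j .
\]
If $x\ge1$, set $J=J_0$. If $x<1$, append the \emph{fine phases} $j=J_0+i$ for $1\le i\le\lceil\log_4n\rceil$, with
\[
\tau_j=2^{-i},\quad q_j=N,\quad\psi_j=0,\quad\lambda_j=8^i\alpha,\quad\sigma_j=4^{-i}/N .
\]
Let $m_j=\lfloor\tau_jn/42\rfloor$. Since $\sum_j\tau_j\le21$, the validation batch has size $m\ge n/2$. Every $\tau_j$ is at least $\min\{(2\log N)^{-1/2},(4n)^{-1/2}\}$, so $m_j\asymp\tau_jn$.

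In a coarse phase, $\delta_j\asymp\delta\ell_j/\tau_j^2$ and $\tau_j^2\ge\ell_{J_0}/\ell_j$. Consequently
\begin{equation}\label{eq:deltas}
\delta_j\lesssim\delta\ell_j^2\quad(j\le J_0),\qquad \delta_{J_0}\lesssim\delta\ell,\qquad \delta_{J_0+i}\lesssim4^{-i}\delta\quad(x<1,\ i\ge0).
\end{equation}
In particular $\delta_J\lesssim\alpha$. Indeed, $\eps\ell\lesssim\alpha^2$ if $x\ge1$, and $\delta_J\lesssim1/n$ if $x<1$.

\paragraph{The clean run.}
Define $T_j$ as $\tilde T_j$, with $\hat F_j$ in place of $\tilde F_j$. In every phase, $R_j=\psi_j+\frac{q_j}2\|\cdot-y_j\|_2^2$ is $1$-strongly convex for both $\|\cdot\|_1$ and $\sqrt{q_j}\|\cdot\|_2$. By Lemma \ref{lem:stable}(a), the rule $w_j=T_j(y_j)$ is a policy. Call its output $u_0$. We claim that
\begin{equation}\label{eq:clean}
\E F(u_0)-F^*\lesssim\alpha .
\end{equation}

In this run, batch $j$ is independent of $(w_{j-1},y_j)$. For $j\ge1$, put $h=w_j-w_{j-1}$. Then
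\[
R_j(w_{j-1})-R_j(w_j)=\psi_j(w_{j-1})-\psi_j(w_j)+q_j\sigma_j\ip{z_j}h-\tfrac{q_j}2\|h\|_2^2 .
\]
In a coarse phase take $s=\sqrt{2\ell_j}$. Since $\|h\|_1\le2$, the last two terms are at most
\[
2s+\frac1{2q_j}\sum_{b=1}^N(|z_{j,b}|-s)_+^2 .
\]
A standard Gaussian satisfies $\E(|z|-s)_+^2\le e^{-s^2/2}=q_j/N$. The expected difference is thus at most $1+\ell_j+2s+\frac12\lesssim\ell_j$. In a fine phase, maximizing over $h$ bounds it by $N^2\sigma_j^2/2\le16^{-i}$. In phase $0$ we compare with $\theta^*$, and $R_0(\theta^*)-R_0(w_0)\lesssim\ell_0$.

Apply Lemma \ref{lem:stable}(b) conditionally in each phase and add the results:
\[
\E F(u_0)-F^*\lesssim\sum_{j\le J_0}\Big(\alpha\tau_j+\frac{\ell_j}{\alpha\tau_j^2n}\Big)+\sum_{i\ge1}\Big(2^{-i}\alpha+\frac{4^{-i}}{\alpha n}\Big).
\]
Since $\ell_j/\tau_j^2\le(80/81)^j\log N$ and $\log N\le\alpha^2n$, this proves \eqref{eq:clean}.

\paragraph{Hybrid runs.}
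From now on $w_J$ denotes the output of the chosen policy. For $0\le j\le J$, let $u_j$ be the output when the phases before $j$ follow the chosen policy and the remaining phases use the clean maps. All runs share the noise $z$. We have $\|u_J-w_J\|_1\le2\delta_J$.

The runs for $u_j$ and $u_{j+1}$ first differ in phase $j$, by at most $2\delta_j/\sqrt{q_j}$ in $\ell_2$. Each later $T_i$ is a Euclidean proximal map of a convex function, so it is nonexpansive in $\ell_2$. Hence
\[
\|u_j-u_J\|_1\le r_j:=2\sum_{i=j}^{J-1}\delta_i\sqrt{N/q_i}.
\]

Given the data and $y_0,\dots,y_i$, the vector $y_{i+1}$ is Gaussian under both the chosen and the clean policy. The two means differ by at most $2\delta_i/\sqrt{q_i}$. By the chain rule and data processing, $u_j$ has cost at most $\sum_{i<j}b_i$ for the validation batch, where
\[
b_i=\frac{2\delta_i^2}{q_i\sigma_{i+1}^2}.
\]
The reference law is that of $u_0$, which depends only on the clean training batches.

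Apply Lemma \ref{lem:transfer}(b) to $v=u_J$, using at level $t$ the first $u_j$ with $r_j\le t/9$. The term $b_i$ enters $k(t)$ only when $t<9r_i$. Therefore
\begin{equation}\label{eq:hybrid}
\E PH(w_J)\lesssim\E P_mH(w_J)+\delta_J+\frac1n\sum_{j<J}r_jb_j .
\end{equation}

\paragraph{Conclusion.}
The clean rule is one of the competing policies, and $u_0$ is independent of the clean validation batch. So \eqref{eq:compare} and \eqref{eq:clean} give
\[
\E P_mH(w_J)\le\E P_mH(u_0)+\E\zeta+1/n\lesssim\alpha .
\]

For $j<J_0$, the bounds \eqref{eq:deltas} and $\ell_{j+1}=4\ell_j/5$ give
\[
r_j\lesssim\delta\ell_j^2e^{\ell_j/2},\qquad b_j=2\delta_j^2q_{j+1}^2/q_j\lesssim\delta^2\ell_j^4Ne^{-3\ell_j/5}.
\]
These $\ell_j$ form a geometric sequence of numbers larger than $\ell$. Hence
\[
\sum_{j<J_0}r_jb_j\lesssim\delta^3N\sum_{j<J_0}\ell_j^6e^{-\ell_j/10}\lesssim\delta^3Ne^{-\ell/20}\le\delta^3N\min\{1,1/x\}.
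\]
If $x<1$, the remaining indices $j=J_0+i$ have $q_j\ge N/e$. Thus $r_j\lesssim4^{-i}\delta$ and $b_j\lesssim\delta^2N$, and they contribute $O(\delta^3N)$. In both cases
\[
\frac1n\sum_{j<J}r_jb_j\lesssim\frac{\eps^2\min\{x,1\}}{\alpha^3}\lesssim\alpha,
\]
because $\alpha^4\ge\eps^2\log^2(1+\sqrt x)\gtrsim\eps^2\min\{x,1\}$. Substituting in \eqref{eq:hybrid} gives $\E F(w_J)-F^*\lesssim\alpha$. \qed

\section{Appendix: Upper Bounds for Every Norm}\label{app:norms}

\subsection{The bound $\rad_n+\eps+d/n$}
Let $v$ minimize $\tilde F$ over $\M$, using all $n$ samples. By \eqref{eq:compare} with $\theta'=\theta^*$, we have $\E P_nH(v)\lesssim\rad_n+\eps$. The unit ball has a $(t/9)$-net of size at most $(1+18/t)^d$. Rounding $v$ to this net gives a point of cost at most $k(t)=d\log(1+18/t)$. Since $\int_0^6k(t)\,dt\lesssim d$, Lemma \ref{lem:transfer}(b) proves the bound.

\subsection{The bound $\eps+\sqrt\Theta(n^{-1/2}+\varphi)$}
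Write $\rho h=\int h\,d\rho$. We use three known facts about a probability measure $\rho$ with density proportional to $e^{-W}$ on a convex body in $\R^d$, where $W$ is convex.
\begin{enumerate}[label=(\roman*),nosep]
\item $\rho W\le\min W+d$ \cite{dKL}.
\item Every closed halfspace containing the mean of $\rho$ has measure at least $1/e$ \cite{LV}.
\item If $W$ is $\kappa$-strongly convex and $h$ is $G$-Lipschitz for the same norm, then $\log\rho e^{h-\rho h}\le G^2/(2\kappa)$ \cite{BL}.
\end{enumerate}
Under (iii), the measure $\rho'\propto e^h\rho$ satisfies $\KL(\rho\|\rho')\le G^2/(2\kappa)$. The Donsker--Varadhan inequality $\nu h\le\KL(\nu\|\rho)+\log\rho e^h$ also gives, for $1$-Lipschitz $h$,
\begin{equation}\label{eq:transport}
|\nu h-\rho h|\le\sqrt{2\KL(\nu\|\rho)/\kappa}.
\end{equation}

Strong convexity on a unit ball forces $\Theta\ge1/2$, so we may assume $n\ge2$. Put $\alpha=\sqrt\Theta(n^{-1/2}+\varphi)$. Run Algorithm \ref{alg:gibbs} with $\lambda=\alpha/\Theta$ and $\gamma=d/\alpha$. Let $\rho$ be the clean version of $\tilde\rho$. Both satisfy (iii) with $\kappa=\gamma\lambda$. Let $\nu$ be the chosen measure, and let $\hat\theta$ and $\bar\theta$ be the means of $\nu$ and $\rho$.

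\emph{The clean measure.} Replacing one of the $m'=\lfloor n/2\rfloor$ training losses changes the potential by a $(2\gamma/m')$-Lipschitz function. By \eqref{eq:transport}, it changes $\rho f$ by at most $2/(\lambda m')$ for every loss $f$. Exchanging a training loss with a fresh one gives $\E\rho F\le\E\rho\hat F_{\rm tr}+2/(\lambda m')$. With (i),
\begin{equation}\label{eq:rho}
\E\rho F-F^*\le\lambda\Theta+d/\gamma+2/(\lambda m')\lesssim\alpha .
\end{equation}

\emph{The cost of $\nu$.} The function $l=\log(d\tilde\rho/d\rho)$ is $\gamma\eta$-Lipschitz. Hence both $\KL(\rho\|\tilde\rho)$ and $\KL(\tilde\rho\|\rho)=\tilde\rho l$ are at most $k/2$, and (iii) gives $\log\tilde\rho e^l\le k$. Therefore
\[
\KL(\nu\|\rho)=\KL(\nu\|\tilde\rho)+\nu l\le2\KL(\nu\|\tilde\rho)+\log\tilde\rho e^l\le3k .
\]
By \eqref{eq:transport}, $\|\hat\theta-\bar\theta\|\le r/3$, where $r=3\sqrt6\,\eta/\lambda$. If $\varphi=\sqrt\eps$, then $r\lesssim\alpha$. In that case \eqref{eq:rho} and $F(\bar\theta)\le\rho F$ finish the proof.

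\emph{Validation.} Assume now that $\varphi^4=\eps^3d/n$. The measure $\nu=\nu_s$ minimizes $\mu\mapsto s\mu\tilde F_{\rm val}+\KL(\mu\|\tilde\rho)$, so
\[
s\,\nu\tilde F_{\rm val}+\KL(\nu\|\tilde\rho)\le s\,\rho\tilde F_{\rm val}+k/2 .
\]
By continuity, either $\KL(\nu\|\tilde\rho)=k$ or $s=nk$. In both cases $\nu\tilde F_{\rm val}\le\rho\tilde F_{\rm val}+1/n$. Then \eqref{eq:compare} and \eqref{eq:rho} give $\E\,\nu P_mH\lesssim\alpha+\eps$ on the validation batch.

For each $f$, convexity gives $H(\theta,f)\ge H(\hat\theta,f)$ on a halfspace containing $\hat\theta$. Using the Lipschitz bound on $H$ and then (ii),
\[
H(\hat\theta,f)\le H(\bar\theta,f)+\min\{H(\hat\theta,f),r\}\le H(\bar\theta,f)+e\cdot\nu\min\{H(\cdot,f),r\}.
\]
Apply Lemma \ref{lem:transfer}(a) to $X=\min\{H,r\}/r$ and $u\sim\nu$. This yields
\[
\E F(\hat\theta)-F^*\lesssim\alpha+\eps+\frac{rk}n,\qquad \frac{rk}n\asymp\frac{\gamma\eps^3}{\lambda^2n}=\frac{\Theta^2\varphi^4}{\alpha^3}\le\alpha .
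\]
The proof of Theorem \ref{thm:norms} is complete. \qed

\section{Appendix: Smooth Losses and the Conditional Gradient Method}\label{app:smooth}

\begin{lemma}\label{lem:smooth}
Consider $\beta$-smooth losses on $\Delta_N$, with $\beta\ge1$, $n\ge2$ and a batch of size $m\ge n/2$. Let $w^\circ\in\Delta_N$ depend only on clean losses outside the batch. If a data-dependent $w\in\Delta_N$ always satisfies $\KL(w\|w^\circ)\le\chi$, then
\[
\E PH(w)\lesssim\E P_mH(w)+\frac{1+\beta\chi\log^2n}n .
\]
\end{lemma}

\begin{proof}
Fix $f$ and $v\in\Delta_N$. Put $D_i=\ip{\nabla H(v)}{e_i-v}\in[-6,6]$ and $s=1/(6\beta)$. We claim that
\begin{equation}\label{eq:self}
\sum_iv_iD_i^2\le12\beta H(v),\qquad \max_i(-D_i)_+^2\le9\beta H(v).
\end{equation}
Let $S=\sum_iv_iD_i^2$. The point with coordinates $v_i(1-sD_i)$ lies in $\Delta_N$, within $\ell_1$ distance $s\sqrt S$ of $v$. Smoothness and $H\ge0$ give $0\le H(v)-sS+\beta s^2S/2$, which implies the first bound. If $D_i<0$, the point $v+s|D_i|(e_i-v)\in\Delta_N$ gives $0\le H(v)-sD_i^2+2\beta s^2D_i^2$, which implies the second.

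Now let $v$ be the average of $M$ independent vertices with law $w$, and let $Z=H(v)$. By Jensen's inequality $\E Z\ge H(w)$. Replacing the vertices by $w$ one at a time and using smoothness gives $\E Z\le H(w)+2\beta/M$.

Let $Z_j$ be the value after resampling the $j$-th vertex. If that vertex changes from $e_i$ to $e_{i'}$, convexity gives $Z-Z_j\le(D_i-D_{i'})/M$. By \eqref{eq:self},
\[
\sum_{j=1}^M(Z-Z_j)_+^2\le aZ,\qquad a=42\beta/M .
\]
Under this condition, the Efron--Stein inequality and its exponential version \cite{BLM} state that
\[
\mathrm{Var}\,Z\le a\E Z,\qquad \Pr[Z>\E Z+u]\le\exp\Big(-\frac{u^2}{4a\E Z+2au}\Big).
\]

For $t\in[1/n,6]$ take $M=\lceil C\beta\log n/t\rceil$. If $H(w)>t$, Chebyshev's inequality gives $\Pr[Z>t/2]\ge1/2$. If $H(w)\le t/8$, then $\E Z\le t/4$, and the tail bound gives $\Pr[Z>t/2]\le1/n$. Hence
\[
\tfrac12\one\{H(w)>t\}\le\Pr[H(v)>t/2]\le\one\{H(w)>t/8\}+1/n .
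\]
The point $v$ has cost at most $M\chi$. Apply Lemma \ref{lem:transfer}(a) to $X=\one\{H>t/2\}$ and integrate over $t\in[1/n,6]$. The levels below $1/n$ contribute at most $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}-B]
Let $w\in\Delta_N$ be the weights of $\theta_T$, and use the whole sample as the batch. By \eqref{eq:cg} and \eqref{eq:compare}, $\E P_nH(w)\lesssim\sqrt{\log N/n}+\eps+\beta/T$. Apply Lemma \ref{lem:smooth} with $w^\circ$ uniform and $\chi=\log N$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:smooth}-A]
We may assume $n\ge\log N$. Theorem \ref{thm:atoms} covers the first two entries of $\varphi_\beta$.

For the third, split the sample as in Algorithm \ref{alg:gibbs}. Let $w(b)$ minimize $\hat F_{\rm tr}(w)+\ip bw+\lambda\sum_iw_i\log w_i$ over $\Delta_N$, and define $\tilde w(b)$ in the same way with $\tilde F_{\rm tr}$. Return a minimizer $w$ of $\tilde F_{\rm val}$ over $\{\tilde w(b):\|b\|_\infty\le\eta\}$.

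The gradients of $\hat F_{\rm tr}$ and $\tilde F_{\rm tr}$ differ by at most $\eta$ in $\ell_\infty$. By the first-order optimality conditions, the candidate set contains $w^\circ=w(0)$, and $w=w(b)$ for some $\|b\|_\infty\le2\eta$. Adding the optimality conditions at $w$ and $w^\circ$, and using Pinsker's inequality,
\[
\lambda\|w-w^\circ\|_1^2\le\lambda\big(\KL(w\|w^\circ)+\KL(w^\circ\|w)\big)\le2\eta\|w-w^\circ\|_1 .
\]
Thus $\KL(w\|w^\circ)\le4\eta^2/\lambda^2$. Lemma \ref{lem:stable}(b), inequality \eqref{eq:compare} and Lemma \ref{lem:smooth} now give
\[
\E F(w)-F^*\lesssim\rad_n+\eps+\lambda\log N+\frac1{\lambda n}+\frac{\beta\eps^2\log^2n}{\lambda^2n}.
\]
Take $\lambda=(n\log N)^{-1/2}+\big(\beta\eps^2\log^2n/(n\log N)\big)^{1/3}$.
\end{proof}

\section{Appendix: Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
This is the stability argument of \cite{SSSS}. Let $|\cdot|$ be any norm for which $R$ is $1$-strongly convex. Adding the strong convexity inequalities at the two minimizers gives
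\[
\lambda|\theta-\tilde\theta|^2\le(\hat F-\tilde F)(\tilde\theta)-(\hat F-\tilde F)(\theta)\le\eta\|\theta-\tilde\theta\| .
\]
Using this first for $\|\cdot\|$ and then for the other norm proves (a).

In particular, replacing one loss moves $\theta$ by at most $2/(\lambda m)$. Exchanging a loss of the batch with a fresh one gives $\E F(\theta)\le\E\hat F(\theta)+2/(\lambda m)$. Part (b) follows from $\hat F(\theta)\le\hat F(\theta')+\lambda(R(\theta')-R(\theta))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
(a) Condition on the clean losses outside the batch, which fixes $\rho$. Put $Y(\theta)=m\big(\frac12PX(\theta)-P_mX(\theta)\big)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E e^{Y(\theta)}\le1$ for every $\theta$. The Donsker--Varadhan inequality gives $\nu Y\le k+\log\rho e^Y$ for every outcome of the data and the corruption. By Jensen's inequality, $\E\,\nu Y\le k$.

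(b) Since $H$ is $3$-Lipschitz,
\[
\one\{H(v)>t\}\le\one\{H(u_t)>2t/3\}\le\one\{H(v)>t/3\}.
\]
Apply (a) to the middle indicator and integrate over $t\in(0,6]$.
\end{proof}

\end{document}
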